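# Connected Sub-graph Conductance: A Cheeger Inequality with Exponent 3/2

Claude

*Autonomous unpublished manuscript*

## Abstract

Connected sub-graphs can be described by a linear matrix inequality (LMI) whose parameter γ controls how thick a cluster must be. We ask how large γ may be if the LMI is to admit every cluster with k nodes and internal conductance at least φ, in every simple graph. Here conductance counts cut edges per node. Cheeger's inequality permits γ of order (φ/k)². We show that the correct order is (φ/k)^{3/2} for 2/k ≤ φ ≤ k/2. More precisely, the unnormalized Laplacian of every connected simple graph satisfies λ₂ ≥ (2/3)φ^{3/2}/√k, whatever its degrees. When 1/k ≪ φ ≪ k the best constant tends to ζ²/12 ≈ 1.2235, where ζ is the first positive zero of the Bessel function J₁. The same method gives optimal exponents for graphs that exclude a sub-graph of diameter at most two whose Turán number has order m^{1+α} with α > 0. It also determines, up to constants and for 343/n³ ≤ γ ≤ 1, how many edges must be removed in the worst case to split an n-node graph into clusters satisfying the LMI.

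## 1 Introduction

We study clusters in a graph G = (V, E) that are required to be well connected internally. Such clusters arise in disease surveillance, where the affected counties form a contiguous region of unknown shape [2]. Qian, Saligrama and Chen [1] encode this requirement by an LMI with a parameter γ. They identify the values of γ that admit all connected clusters of a given size, and they show that the LMI forces a lower bound on conductance.

To use γ as a shape parameter one needs the converse. Suppose the anomalous cluster has k nodes and internal conductance at least φ. How large can γ be before the LMI excludes it? Cheeger's inequality [4, 5, 6] gives an answer that depends on the maximum degree, and it weakens when the graph contains hubs or dense communities. Without information on degrees it gives only γ = (φ/k)²/2.

Our main contribution is to determine the answer for simple graphs. The exponent is 3/2, and for 1/k ≪ φ ≪ k we find the asymptotically best constant. The improvement comes from the fact that a cut with many edges must involve many nodes. We turn this observation into a comparison principle for the second eigenvector, which also applies to sparse graphs.

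Earlier work addresses related questions. For an anchored variant of the LMI, [3] relates γ to conductance on the 2-D lattice. The degree can be removed from Cheeger's inequality by changing the definition of conductance [7]. The inequality improves when the minimum degree is large [8], or when higher eigenvalues or vertex expansion are controlled [9, 10]. For *regular* graphs the exponent 3/2 can be deduced from such results, as we explain in Sec.4. To our knowledge the inequality for arbitrary simple graphs, and its sharp constant, are new.

Sec.2 states the problem. Sec.3 gives the comparison principle and its consequences. Sec.4 compares these with other bounds, and Sec.5 gives examples. The remaining proofs are in the supplementary section.

## 2 Problem Setup

Graphs are undirected, unweighted and simple unless stated otherwise. Let G have n nodes and adjacency matrix A. A cluster S ⊆ V with k = |S| ≥ 2 induces a sub-graph $G_S$. Its unnormalized Laplacian is $L_S$, with second smallest eigenvalue $\lambda_2(S)$. Let f be the indicator of S and $M=ff'$. The LMI of [1] is

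$$Q(M;\gamma)=\mathrm{diag}\big((A\circ M-\gamma M)\mathbf 1_n\big)-A\circ M+\gamma M\succeq 0. \tag{1}$$

For a nonempty proper subset C of S, let cut(C) count the edges between C and S∖C. We compare three measures of thickness.

**(1) Shape parameter:** $\gamma(S)=\lambda_2(S)/k$.

**(2) Internal conductance:** $\phi(S)=\min_C \mathrm{cut}(C)/\min\{|C|,k-|C|\}$.

**(3) Cut density:** the density of a cut is $\mathrm{cut}(C)/(|C|(k-|C|))$, and σ(S) is its minimum over C.

Clearly φ(S)/k ≤ σ(S) ≤ 2φ(S)/k. The following fact is implicit in [1].

**Lemma 1.** *S satisfies Eq.(1) if and only if γ ≤ γ(S). Moreover γ(S) ≤ σ(S).*

Indeed, Q(M;γ) vanishes outside S × S and equals $L_S-\gamma(kI-\mathbf 1\mathbf 1')$ on it. The second claim follows by testing $L_S$ on the centered indicator of C.

The largest γ that admits all clusters of size k and conductance at least φ is therefore

$$\gamma^*(k,\phi)=\min\{\gamma(S):|S|=k,\ \phi(S)\ge\phi\},$$

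where the minimum is over all graphs. We consider 2/k ≤ φ ≤ k/2, which for even k runs from the path to the complete graph.

## 3 Characterizing the Admissible Shape Parameter

Sec.3.1 states the comparison principle. We apply it to arbitrary graphs in Sec.3.2 and to sparse graphs in Sec.3.3. Sec.3.4 derives a partitioning guarantee.

### 3.1 Comparison Principle

Sort the nodes of a connected cluster by an eigenvector u for $\lambda_2(S)$, breaking ties arbitrarily. A *sweep cut* of u separates an initial segment from the rest.

Consider any cut whose smaller side has τk nodes. Number the nodes 1, …, k in any way that puts that side first, and let $I_i=((i-1)/k,\,i/k)$. The union Ω of the squares $I_i\times I_j$, over cut edges with i < j, is a *layout* of the cut. It lies in (0,τ) × (τ,1). Because the graph is simple, its area is the number of cut edges divided by k².

A *profile* is an integrable, strictly decreasing function F on (0,1) with F(1−x) = −F(x). We write $B(\tau)=\int_0^\tau F$.

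**Lemma 2.** *Let S be connected, u an eigenvector for $\lambda_2(S)$, and F any profile. Then some sweep cut of u, with smaller side of size τk, has a layout Ω such that*

$$\gamma(S)\,B(\tau)\ \ge\ \iint_\Omega\big(F(x)-F(y)\big)\,dx\,dy. \tag{2}$$

The proof scales u until its partial sums touch those of F from below, and takes the cut at the point of contact.

**Remark:** (1) The entries of u do not appear in Eq.(2). We are free to choose F, and only one cut needs to be examined. (2) Summing a Laplacian equation over a level set follows [10, 12]. Comparing partial integrals of rearrangements is a device from elliptic equations [13, 14].

### 3.2 Arbitrary Graphs

**Theorem 3.** *Let S be a connected cluster with k ≥ 2 nodes. Every eigenvector for $\lambda_2(S)$ has a sweep cut of density at most $(3\gamma(S)/2)^{2/3}$. Consequently*

$$\tfrac23\,\sigma(S)^{3/2}\le\gamma(S)\le\sigma(S),\qquad \lambda_2(S)\ge\frac23\,\frac{\phi(S)^{3/2}}{\sqrt k}. \tag{3}$$

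The next theorem shows that the exponent is optimal and identifies the limiting constant. Let ζ = 3.8317… be the first positive zero of $J_1$.

**Theorem 4.** *There are absolute constants $c_0,c_1$ such that the following hold for 2/k ≤ φ ≤ k/2, with η = φ/k.*

*(a)* $\gamma^*(k,\phi)\ge\dfrac{\zeta^2}{12}\,\eta^{3/2}e^{-c_0\sqrt\eta}$.

*(b) Along any sequence with kφ → ∞ and φ/k → 0,*

$$\gamma^*(k,\phi)=\Big(\frac{\zeta^2}{12}+o(1)\Big)\eta^{3/2}.$$

*(c) Throughout the range,* $\tfrac23\eta^{3/2}\le\gamma^*(k,\phi)\le c_1\eta^{3/2}$.

Thm.3 uses the profile $1-\sqrt{2x}$ on (0,1/2], and Thm.4 uses a Bessel profile. The nearly extremal graphs are tapered bands. Their nodes lie on a line, and a node at distance i from the nearer end is joined to the nodes within about $\sqrt{2\phi i}$ of it.

**Remark:** (1) Setting γ = (2/3)(φ/k)^{3/2} in Eq.(1) retains every cluster of size k and conductance at least φ, in every simple graph. (2) By Lemma 1, every admitted cluster of size k then has conductance at least $\frac13\phi\sqrt{\phi/k}$. The choice γ = (φ/k)²/2 gives only $\frac14\phi\,(\phi/k)$ in the same way.

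### 3.3 Sparse Graphs

Let d(S) be the largest average degree of a sub-graph of $G_S$, not necessarily induced, with at most ⌈φ(S)k/2⌉ edges.

**Theorem 5.** *Every connected cluster with k ≥ 2 nodes satisfies* $\lambda_2(S)\ge\phi(S)^2/(12\,d(S))$.

Note that d(S) is at most the maximum degree and also at most $\sqrt{2\phi(S)k}$. Up to constants, Thm.5 therefore contains both Cheeger's inequality and the last bound in Eq.(3).

Let ex(m,H) be the largest number of edges in an m-node graph with no sub-graph isomorphic to H.

**Theorem 6.** *Fix a graph H and 0 < α ≤ 1 with ex(m,H) = O(m^{1+α}). Constants below depend only on H and α.*

*(a) Every connected cluster with k ≥ 2 nodes in an H-free graph satisfies*

$$\lambda_2(S)\ge c\,\phi(S)^{\frac{2+\alpha}{1+\alpha}}\,k^{-\frac{\alpha}{1+\alpha}}.$$

*(b) Suppose also that H has diameter at most two and ex(m,H) = Θ(m^{1+α}). For all large m and all integers N ≥ 2 there is a connected H-free graph with*

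$$k\asymp Nm,\qquad \phi\asymp m^\alpha/N,\qquad \lambda_2\asymp m^\alpha/N^2.$$

*These graphs attain (a) up to a constant.*

**Remark:** For a ≥ 2 and b > (a−1)!, it is known that $\mathrm{ex}(m,K_{a,b})=\Theta(m^{2-1/a})$ [16, 17]. The optimal exponent of φ in these classes is thus (3a−1)/(2a−1). For graphs without 4-cycles the bound reads $\lambda_2\ge c\,\phi^{5/3}k^{-1/3}$.

### 3.4 Guarantees on Partitioning

Thm.3 leads to a decomposition by the usual recursive cutting procedure (compare [8, Lemma 2.11]). Single nodes satisfy Eq.(1) trivially.

**Algorithm 1: Partitioning into Feasible Clusters**

**Input:** graph G, parameter 0 < γ ≤ 1.

1. Start with the connected components of G.
2. While some part S has |S| ≥ 2 and γ(S) < γ, split it along the sweep cut of least density. Replace the two sides by their connected components.

**Output:** a partition of V into clusters satisfying Eq.(1).

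**Theorem 7.** *(a) Algorithm 1 leaves at most $(3\gamma/2)^{2/3}\binom n2$ edges between different clusters.*

*(b) If 343/n³ ≤ γ ≤ 1, there is an n-node graph in which every partition into clusters satisfying Eq.(1) leaves at least $\gamma^{2/3}n^2/784$ such edges.*

## 4 Alternative Approaches

**Maximum degree:** Cheeger's inequality gives λ₂ ≥ φ²/(2Δ), where Δ is the maximum degree [6]. Eq.(3) is stronger whenever $\Delta>\frac34\sqrt{\phi k}$.

**Minimum degree:** Alon, Nachmias and Shalev [8] show that the normalized spectral gap and conductance are comparable when the minimum degree is linear in k. Their Remark 1.4 records an argument of Farhadi, Ghoshal, Louis and Tetali, based on [9], which gives λ₂ ≳ φD/k for D-regular graphs. The geometric mean of this bound and Cheeger's has order φ^{3/2}/√k. That deduction degrades with the ratio of the largest to the smallest degree, and it does not identify the constant.

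**Average degree:** The form inequalities of Bonnefont, Golénia and Keller [11] allow Δ to be replaced, up to a constant, by the largest average degree of any sub-graph. Thm.5 involves only sub-graphs with at most ⌈φk/2⌉ edges. This restriction is what produces exponents below 2.

**Flows:** An acyclic flow of value v in a simple n-node graph with unit capacities can be taken to use O(n√v) edges [15]. The underlying observation is that few edges can be short in a linear order. Lemma 8 below is a weighted form of that observation.

## 5 Examples

**Path:** For even k we have φ = 2/k and γ(S) ∼ π²/k³. The ratio γ(S)/(φ/k)^{3/2} tends to $\pi^2/2^{3/2}\approx3.49$.

**Star:** For k ≥ 3 we have φ = λ₂ = 1. Cheeger's inequality gives a bound of order 1/k, Thm.3 gives order 1/√k, and Thm.5 gives 1/24.

**Repeated edges:** Take a path with k even and repeat each edge k times. Degrees remain O(k), while φ = 2 and γ(S) ∼ π²/k². Thus the exponent 2 returns if the graph is not required to be simple.

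**Discussion:** (1) Our statements concern the integer points $M=ff'$ of Eq.(1). These remain feasible in the relaxation of [1], but we make no claim about its fractional solutions. (2) We do not claim that the constant 2/3 is optimal, and Thm.4 does not determine the best constant when kφ or k/φ stays bounded.

## Supplementary Section

### A.1 Proof of Lemma 2

Number the nodes so that $u_1\ge\dots\ge u_k$, and put $g_i=k\int_{I_i}F$. Both u and g are nonzero, nonincreasing and sum to zero. Their partial sums $U_s$ and $P_s$ are therefore positive for 1 ≤ s < k. Multiply u by $\min_{1\le s<k} P_s/U_s$. Then $U_s\le P_s$ for all s, with equality at some t, 1 ≤ t < k.

Let $E_t$ be the set of edges (i,j) with i ≤ t < j. Let $b_i$ be the number of these edges at node i, taken with a plus sign for i ≤ t and a minus sign for i > t. Summing $L_Su=\lambda_2u$ over the first t nodes gives

$$\lambda_2P_t=\lambda_2U_t=\sum_{(i,j)\in E_t}(u_i-u_j)=\sum_i b_iu_i.$$

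Rearrange b in nondecreasing order within each of the blocks {1,…,t} and {t+1,…,k}. Call the result $\tilde b$, so that $\tilde b_{\pi(i)}=b_i$ for a permutation π preserving both blocks. The rearrangement inequality gives $\sum b_iu_i\ge\sum\tilde b_iu_i$. Summation by parts gives

$$\sum_i\tilde b_i(u_i-g_i)=\sum_{s=1}^{k-1}(\tilde b_s-\tilde b_{s+1})(U_s-P_s)\ge0,$$

because both factors are nonpositive for s ≠ t and the second vanishes for s = t. Hence

$$\lambda_2P_t\ge\sum_i\tilde b_ig_i=\sum_{(i,j)\in E_t}\big(g_{\pi(i)}-g_{\pi(j)}\big).$$

Since $P_t=kB(t/k)$, division by k² yields Eq.(2) for the numbering π, with τ = t/k. If t > k/2, reverse the numbering. This maps (x,y) to (1−y,1−x) and τ to 1−τ, and it changes neither side of Eq.(2). ∎

### A.2 Proof of Theorem 3

**Lemma 8.** *Let F be a continuous profile with range (−1,1). Suppose that for uniform x the value F(x) has density ρ(s) = (1−|s|)ω(s), where log ω is κ-Lipschitz. Let Ω ⊆ (0,τ) × (τ,1) have area at least c > 0, and put $q_0=\sqrt{2c}/\rho(F(\tau))$. Then*

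$$\iint_\Omega\big(F(x)-F(y)\big)\,dx\,dy\ge\tfrac23\,c\,q_0\,e^{-\kappa q_0/2}.$$

*Proof.* Put s = F(τ), $T(z)=(1-|z|)_+$ and p = T(s). We claim that for r > 0,

$$\int_0^rT(s+r-b)\,T(s-b)\,db\le p^2r. \tag{4}$$

By symmetry assume s ≤ 0. Since $T(z)\le(1+z)_+$, the integrand is at most $(p+r-b)(p-b)_+$. This integrates to p²r − r³/6 if r ≤ p, and to p²r/2 + p³/3 if r > p. Eq.(4) follows.

Extend ρ by zero. The part of (0,τ) × (τ,1) on which F(x) − F(y) ≤ q has area

$$\mathcal A(q)=\int_0^q\!\!\int_0^r\rho(s+r-b)\,\rho(s-b)\,db\,dr.$$

Wherever the integrand is nonzero, $\omega(s+r-b)\,\omega(s-b)\le\omega(s)^2e^{\kappa r}$. Put $q_1=q_0e^{-\kappa q_0/2}$. For q ≤ q₀, Eq.(4) gives

$$\mathcal A(q)\le\tfrac12\rho(s)^2e^{\kappa q_0}q^2=c\,q^2/q_1^2.$$

The integral over Ω is therefore at least $\int_0^{q_1}(c-\mathcal A(q))\,dq\ge\frac23cq_1$. ∎

To prove the theorem take $F(x)=1-\sqrt{2x}$ on (0,1/2], extended antisymmetrically. Then ρ(s) = 1−|s| and κ = 0. For τ ≤ 1/2,

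$$\rho(F(\tau))=\sqrt{2\tau},\qquad B(\tau)=\tau\big(1-\tfrac23\sqrt{2\tau}\big).$$

Let σ′ be the density of the cut supplied by Lemma 2. Its layout has area σ′τ(1−τ), so Lemma 8 gives

$$\gamma(S)\big(1-\tfrac23\sqrt{2\tau}\big)\ge\tfrac23\,\sigma'^{\,3/2}(1-\tau)^{3/2}.$$

Put $z=\sqrt{2\tau}\le1$. Taylor's theorem gives

$$(1-\tau)^{3/2}\ge1-\tfrac32\tau+\tfrac38\tau^2=1-z\big(\tfrac34z-\tfrac3{32}z^3\big)\ge1-\tfrac{21}{32}z\ge1-\tfrac23z.$$

Hence $\gamma(S)\ge\frac23\sigma'^{\,3/2}$. Eq.(3) follows from Lemma 1 and σ′ ≥ σ(S) ≥ φ(S)/k. ∎

### A.3 Proof of Theorem 4

**(a)** For 0 < x ≤ 1/2 put $r=\zeta(2x)^{1/4}$ and $F(x)=2J_1(r)/r$, and extend F antisymmetrically. We use the identities

$$\big(J_1(r)/r\big)'=-J_2(r)/r,\qquad \big(r^2J_2(r)\big)'=r^2J_1(r).$$

The second shows that $J_2>0$ on (0,ζ]. The first then shows that F decreases from 1 to 0 on (0,1/2]. Since $dx=2r^3\zeta^{-4}dr$, we obtain

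$$B(x)=\frac{4r^2J_2(r)}{\zeta^4},\qquad \rho(F(x))=\frac{r^4}{\zeta^4J_2(r)},\qquad \rho(F(x))\,B(x)=\frac{4(2x)^{3/2}}{\zeta^2}. \tag{5}$$

We check the hypothesis of Lemma 8. As functions of z = r², the quantities s = F, ρ/z and (1−s)/z are smooth on [0,ζ²], and the last two are positive. Also $ds/dz=-J_2(r)/r^2$ is bounded away from zero there. Thus log ω = log(ρ/(1−s)) is Lipschitz in s on [0,1]. Being even, it is Lipschitz on [−1,1].

Let φ(S) ≥ φ. The layout from Lemma 2 has area at least c = ητ. For this c, with r evaluated at x = τ,

$$q_0=\sqrt\eta\,\zeta^2J_2(r)/r^2=O(\sqrt\eta)$$

uniformly in τ. Lemma 8 and Eq.(5) now give

$$\gamma(S)\ge\frac{2\sqrt2}{3}\,\frac{(\eta\tau)^{3/2}}{\rho(F(\tau))B(\tau)}\,e^{-c_0\sqrt\eta}=\frac{\zeta^2}{12}\,\eta^{3/2}e^{-c_0\sqrt\eta}.$$

**(b)** By (a), it remains to construct graphs. The hypotheses imply k → ∞.

*Construction.* Fix 0 < δ < 1/8. Put ℓ = ⌊(1/2−δ)k⌋ and $p(x)=\sqrt{1+2x/\phi}$ for x ≥ 0. For i < j let $w_{ij}\in[0,1]$ be the area of

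$$\{(x,y)\in(i-1,i)\times(j-1,j):\ p(y)-p(x)<1\}.$$

On {1,…,k}, join i < j whenever i ≤ ℓ and $w_{ij}>0$. Add the mirror images of these edges under i ↦ k+1−i. Finally make Z = {ℓ+1,…,k−ℓ} a clique. We call Z the core, and the two remaining intervals the arms.

For y > x, the condition p(y) − p(x) < 1 is equivalent to y − x < φ(p(x)+1/2). An edge from i ≤ ℓ to j > i therefore satisfies

$$j-i\le W_i:=\sqrt{2\phi i}+\tfrac32\phi+1.$$

We have $W:=W_\ell=o(k)$. For large k, all such edges thus end in the left arm or the core.

*Conductance.* Fix x > 0. The points y > x with p(y) − p(x) < 1 have measure φ(p(x)+1/2). The points 0 < y < x with p(x) − p(y) < 1 have measure at most φ(p(x)−1/2). Integrate the difference over x ∈ (i−1,i). Pairs inside that interval cancel, leaving

$$\sum_{j>i}w_{ij}-\sum_{j<i}w_{ji}\ge\phi\qquad(i\le\ell).$$

Summing over a subset C of the left arm and using $0\le w_{ij}\le1$ gives cut(C) ≥ φ|C|. The same holds in the right arm. As the arms are not adjacent, it holds for every C disjoint from Z.

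For an arbitrary cut, choose the side C with a := |C∩Z| ≤ |Z|/2. Each core node has at most 2W neighbors in the arms, and |Z| ≥ 2δk. For large k,

$$\mathrm{cut}(C)\ge\mathrm{cut}(C\setminus Z)-2Wa+\delta ka\ge\phi|C|.$$

The graph therefore has conductance at least φ.

*Eigenvalue.* Let ψ be a nonzero C¹ function on [0,∞) that vanishes on [1/2−δ,∞). Define a test vector by $v_i=\psi(i/k)=-v_{k+1-i}$ for i ≤ ℓ, and v = 0 on Z. It sums to zero, and $\|v\|^2=2k(\int\psi^2+o(1))$. Uniform continuity of ψ′ and W = o(k) give

$$v'L_Sv\le\frac2{k^2}\sum_{i\le\ell}\big(\psi'(i/k)^2+o(1)\big)\frac{(W_i+1)^3}{3}.$$

The two hypotheses on φ imply $W_i+1=\sqrt{\phi k}\,\big(\sqrt{2i/k}+o(1)\big)$ uniformly in i. Hence

$$\limsup\frac{\gamma^*(k,\phi)}{\eta^{3/2}}\le\mathcal R(\psi):=\frac{\int_0^{1/2}(2x)^{3/2}\psi'(x)^2\,dx}{3\int_0^{1/2}\psi(x)^2\,dx}.$$

For the profile in (a), −F′ = 1/ρ(F), so Eq.(5) reads $-(2x)^{3/2}F'=\zeta^2B/4$. Integration by parts, with B(0) = F(1/2) = 0, gives $\mathcal R(F)=\zeta^2/12$.

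Choose a continuous cutoff $0\le\chi_\delta\le1$ that vanishes outside [δ,1/2−δ] and equals one on [2δ,1/2−2δ]. The function $\psi_\delta(x)=\int_x^{1/2}\chi_\delta|F'|$, extended by zero, is admissible. Dominated convergence gives $\mathcal R(\psi_\delta)\to\mathcal R(F)$ as δ → 0. This proves (b).

**(c)** The lower bound is Thm.3. By (b) there is an absolute 0 < ε ≤ 1/2 such that $\gamma^*\le2\eta^{3/2}$ whenever kφ ≥ 1/ε and η ≤ ε. If η ≤ ε², monotonicity in φ gives

$$\gamma^*(k,\phi)\le\gamma^*(k,\phi/\varepsilon)\le2\varepsilon^{-3/2}\eta^{3/2}.$$

Otherwise $\gamma^*\le1\le\varepsilon^{-3}\eta^{3/2}$. ∎

### A.4 Proof of Theorem 5

Write φ = φ(S) and d = d(S). Every degree in $G_S$ is at least φ, so $G_S$ has a sub-graph with exactly ⌈φk/2⌉ edges. Its average degree is at least φ. Thus θ := φ/d ≤ 1.

Apply Lemma 2 with $F(x)=x^{-1/2}-(1-x)^{-1/2}$. Here $B(\tau)\le2\sqrt\tau$ and $-F'(x)\ge\frac12x^{-3/2}$. Keep ⌈φτk⌉ edges of the resulting cut, and let Ω′ be the corresponding part of the layout. Its area is at least φτ/k, and any set of s nodes spans at most ds/2 of the kept edges.

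For a > 0 let $z_i$ be the fraction of $I_i$ lying in (τ−a,τ+a). Select each node i independently with probability $z_i$. Taking expectations gives

$$\sum_{\text{kept }(i,j)}z_iz_j\le\frac d2\sum_iz_i\le dak.$$

Put h(x,y) = max{τ−x, y−τ}. We have shown that the part of Ω′ where h ≤ a has area at most da/k. The bound on F′ gives

$$F(x)-F(y)\ge\int_0^{h(x,y)}\tfrac12(\tau+a)^{-3/2}da.$$

Substituting in Eq.(2),

$$2\sqrt\tau\,\gamma(S)\ge\frac1k\int_0^{\theta\tau}\frac{\phi\tau-da}{2(\tau+a)^{3/2}}\,\mathrm{d}a=\frac{d\sqrt\tau}{k}\big(\sqrt{1+\theta}-1\big)^2\ge\frac{d\sqrt\tau\,\theta^2}{6k}.$$

The last step uses θ ≤ 1 and (1+√2)² < 6. Hence λ₂(S) ≥ dθ²/12. ∎

### A.5 Proof of Theorem 6

Choose β with ex(m,H) ≤ βm^{1+α} for all m.

**(a)** An H-free graph with e edges has average degree at most $2\beta^{1/(1+\alpha)}e^{\alpha/(1+\alpha)}$. Connectivity gives φk/2 ≥ 1, so ⌈φk/2⌉ ≤ φk. Thus $d(S)=O\big((\phi k)^{\alpha/(1+\alpha)}\big)$, and Thm.5 applies.

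**(b)** *An expanding piece.* Take an H-free graph with m nodes and ex(m,H) edges. Let X be a sub-graph, with v nodes and e edges, that maximizes $e/v^{1+\alpha/2}$. Then

$$\beta v^{\alpha/2}\ge e/v^{1+\alpha/2}\gtrsim m^{\alpha/2},$$

so v ≍ m and e ≍ m^{1+α}. If C has θv nodes with θ ≤ 1/2, maximality gives

$$\mathrm{cut}_X(C)\ge e\big(1-\theta^{1+\alpha/2}-(1-\theta)^{1+\alpha/2}\big)\ge e\theta\big(1-2^{-\alpha/2}\big)\gtrsim m^\alpha|C|.$$

Color the edges red or blue by fair coins. A cut with c edges has fewer than c/4 of some color with probability at most $2e^{-c/8}$. There are at most $v^s$ sets of size s. For large m, a union bound therefore gives a coloring in which this happens for no cut. The red graph then has conductance ≳ m^α, and the number of blue edges is $e_b\asymp m^{1+\alpha}$.

We also need a constant 0 < ε < 1/2 such that every set of at most 2εv nodes meets at most $e_b/2$ edges of X. For large m, split the nodes into ⌈1/ε⌉ parts of size at most 2εv. Applying the Turán bound to the union of the set with each part, the number of edges met is at most

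$$\lceil1/\varepsilon\rceil\,\beta(4\varepsilon v)^{1+\alpha}=O(\varepsilon^\alpha m^{1+\alpha}).$$

A small constant ε thus suffices.

*The chain.* Take nodes (x,a), with x a node of X and 1 ≤ a ≤ N, so that k = Nv. For each red edge xy, join (x,a) to (y,a). Orient each blue edge once, say from x to y, and join (x,a) to (y,a+1) for a < N.

Projection to X maps edges to edges and is injective on each closed neighborhood. It is therefore injective on any sub-graph of diameter at most two. Since X is H-free, so is the chain.

*Conductance.* Let |C| ≤ k/2. In each layer call the smaller side of the cut the minority. There are three cases.

- Some minority has at least εv nodes. The red edges of that layer give cut(C) ≳ m^{1+α}.
- All minorities are smaller than εv, and two consecutive layers have their majorities on opposite sides. Every blue edge between them that avoids both minorities is cut, so cut(C) ≥ $e_b/2$.
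- Otherwise C is the minority in every layer, and the red edges give cut(C) ≳ m^α|C|.

In each case cut(C) ≳ m^α|C|/N. The cut after layer ⌊N/2⌋ gives the matching upper bound, so φ ≍ m^α/N.

*Eigenvalue.* The centered layer index has energy $(N-1)e_b$ and squared norm vN(N²−1)/12. Hence λ₂ ≲ m^α/N². Part (a) supplies the matching lower bound. ∎

### A.6 Proof of Theorem 7

**(a)** By Thm.3, each split into sides $C_1,C_2$ removes at most $(3\gamma/2)^{2/3}|C_1||C_2|$ edges. Every pair of nodes is separated at most once, so the products $|C_1||C_2|$ sum to at most $\binom n2$.

**(b)** Put w = ⌊γ^{1/3}n/7⌋ ≥ 1. On {1,…,n}, join distinct nodes i and j when |i−j| ≤ w.

Let S have s ≥ n/2 nodes, and test $L_S$ on the centered vector of node labels. Its energy is at most nw³, and its squared norm is at least s(s²−1)/12 ≥ s³/16. Hence γ(S) ≤ 256w³/n³ < γ. Every part of a feasible partition thus has fewer than n/2 nodes. Some union C of parts therefore satisfies n/4 ≤ |C| ≤ 3n/4.

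Any window of w+1 consecutive nodes is a clique, and at most 2n/(w+1) windows suffice to cover all nodes. Put a = ⌈(w+1)/8⌉, so that a ≤ (w+1)/2. Some window has at least a nodes in C, and some window has at least a nodes outside C. Sliding a window by one step changes these counts by at most one. Some window therefore has at least a nodes on each side. It contains at least

$$a(w+1-a)\ge\frac{(w+1)^2}{16}\ge\frac{\gamma^{2/3}n^2}{784}$$

edges between different parts. ∎
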